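\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{\Alph{atheorem}}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\D}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\miss}{\mathsf{miss}}
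\newcommand{\extra}{\mathsf{extra}}
\newcommand{\reg}{\mathsf{reg}}
\newcommand{\Top}{\mathsf{top}}
\newcommand{\All}{\mathsf{all}}

\title[Multiclass Learning with Competing Labels]{The Sample Complexity of Multiclass Learning with Competing Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brukhim, Carmon, Dinur, Moran and Yehudayoff (2022) proved that a multiclass concept class is PAC learnable exactly when its DS dimension is finite. Their theorem has one sample bound for noiseless data and another for arbitrary data. We replace the two bounds by a single formula that depends on how close the wrong labels come to the right one, and on how many of them do so. The formula is free of the number of labels and of hidden logarithms. For every such description of the noise and all small $\eps$, it is the worst-case sample complexity of classes with given DS and Natarajan dimensions, up to a universal constant.

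The DS dimension always enters through the single term $d_{DS}/\eps$, and the Natarajan dimension pays for all of the noise. In particular, rates of order $\log(1/\eps)/\eps$ are possible with infinitely many labels, even when the best classifier is almost always wrong. Uniform convergence fails in this setting. We use instead a Bayesian argument, in which one-inclusion graphs are run on hints about the best concept, and the entropy of the hints is then exchanged for examples.
\end{abstract}

\maketitle

\section{Introduction}

When a classification task has very many labels, even the best classifier may be wrong most of the time. The most likely next word of a sentence can have a probability of a few percent, and so can the product a customer is most likely to buy. The error of the best classifier says little about the difficulty of such a task. What matters is the competition between the labels.

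The theory of learning with an unbounded label set revolves around two parameters: the dimension $d_N$ of \citet{Nat89}, and the larger dimension $d_{DS}$ of \citet{DS14}. The main theorem of \citet{BCDMY22} is that finite $d_{DS}$ characterizes learnability. They showed that $\tilde O(d_{DS}^{3/2}/\eps)$ examples suffice in the realizable case, and $\tilde O(d_{DS}^{3/2}/\eps^2)$ in the agnostic case.

Both bounds have since been sharpened. \citet{HMZ24} removed some logarithms in the realizable case, and proved a lower bound of order $(d_{DS}+\log(1/\delta))/\eps$. \citet{Pab26} matched it, building on the algebraic method of \citet{HMMS26}. In the agnostic case, \citet{CEH25} discovered that the coefficient of $1/\eps^2$ is the Natarajan dimension. Together with Pabbaraju's theorem, their work gives $\tilde O(d_{DS}/\eps+d_N/\eps^2)$. \citet{LHJG26} then gained a factor of $L$ in the second term, where $L$ is the error of the best concept. Once $L$ is a constant, all these bounds are quadratic in $1/\eps$.

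In binary classification, it has long been known that the rate is faster when near-ties between the two labels are rare \citep{Tsy04,MN06}. Recently, \citet{HWX26} found the exact rate under Tsybakov's condition, and \citet{MQZ26} found it as a function of $L$. These results rest on empirical process bounds for VC classes. Such bounds are false for classes of finite DS dimension, which may have no proper learner at all \citep{DS14}. There is also a question with no binary counterpart: what is the effect of many competitors at a single point?

\begin{remark}
The sets $\X,\Y$ are arbitrary, and $1\le d_N\le d_{DS}<\infty$. Distributions are discrete, so that no measurability assumption is needed; see the end of Section~\ref{sec:wrap} for other distributions. Learners may toss coins, and we make no claim about their efficiency. Logarithms and entropies are in base two. The letter $C$ and the notation $O,\Omega,\Theta$ stand for universal constants.
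\end{remark}

\subsection{Results}

Write $L_\D(f)=\Pr_{(x,y)\sim\D}[f(x)\ne y]$. We measure the noise by comparing each label with the label of a benchmark $h$.

\begin{definition}[Noise Profile]
For a distribution $\D$ over $\X\times\Y$, a map $h:\X\to\Y$ and an integer $j\ge0$, let
\begin{align*}
\Top_j(\D,h)&=\sum_x\max_{y\ne h(x)}\bigl(\D(x,y)-(1-2^{-j})\D(x,h(x))\bigr)_+,\\
\All_j(\D,h)&=\sum_x\sum_{y\ne h(x)}\bigl(\D(x,y)-(1-2^{-j})\D(x,h(x))\bigr)_+ .
\end{align*}
A \emph{noise profile} is any pair of sequences with $0\le a_j\le b_j\le1$. The pair $(\D,h)$ \emph{obeys} it if $\Top_j(\D,h)\le a_j$ and $\All_j(\D,h)\le b_j$ for all $j$.
\end{definition}

A label contributes at level $j$ if its probability exceeds $1-2^{-j}$ times that of $h(x)$. The first quantity sees the strongest competitor, and the second sees all of them. Note that $\All_0(\D,h)=L_\D(h)$, and that $h$ need not be the Bayes classifier. The all-zero profile is the realizable case. The all-one profile is the agnostic case.

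Given a profile and $\eps>0$, put
\[
V_j=\min_{i\le j}2^ia_i,\qquad W_j=\min_{i\le j}2^ib_i,\qquad J=\min\{j\ge0: V_j\le2^j\eps\},
\]
and define
\begin{equation}\label{eq:M}
M(\eps,\delta)=\frac{d_{DS}}{\eps}+\frac{d_N}{\eps}\sum_{j=0}^J2^j\log\Bigl(2+\frac{W_j}{2^j\eps}\Bigr)+\frac{2^J\log(1/\delta)}{\eps}.
\end{equation}
So the strongest competitors decide the finest ratio $1-2^{-J}$ that the learner must resolve. The total mass of the competitors decides how long the search takes at each ratio.

\begin{atheorem}[The Sample Complexity of a Noise Profile]\label{thm:A}
Fix a noise profile with $a_0>0$, and integers $2\le d_N\le d_{DS}$. For $\eps<\min\{a_0,\frac1{32}\}$ and $\delta\le\frac18$, the largest sample complexity under this profile of a class with these two dimensions is $\Theta(M(\eps,\delta))$.
\end{atheorem}

The next two statements make this precise, and each says somewhat more. The first is the main one.

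\begin{theorem}\label{thm:ub}
For every class $\cH\subseteq\Y^\X$, every noise profile, and all $\eps\in(0,1]$ and $\delta\in(0,\frac12]$, there is a learner with the following guarantee. If $h\in\cH$ and $(\D,h)$ obeys the profile, then from $O(M(\eps,\delta))$ independent examples from $\D$ it outputs $f:\X\to\Y$ such that, with probability at least $1-\delta$,
\[
L_\D(f)\le L_\D(h)+\eps .
\]
\end{theorem}

\begin{theorem}\label{thm:lb}
Let $\eps<\min\{a_0,\frac1{32}\}$ and $\delta\le\frac18$, and consider learners with the guarantee above.
\begin{enumerate}[(i)]
\item Every class with $d_N\ge2$ requires $\Omega\bigl((d_{DS}+2^Jd_N+2^J\log(1/\delta))/\eps\bigr)$ examples.
\item For all $2\le d_N\le d_{DS}$, some class with these dimensions requires $\Omega(M(\eps,\delta))$ examples. The class does not depend on the profile, on $\eps$ or on $\delta$.
\end{enumerate}
\end{theorem}

Whenever the sum in \eqref{eq:M} is $O(2^J)$, the formula is therefore tight for each individual class with $d_N\ge2$. In the excluded range $\eps\ge a_0$ we have $J=0$. There $M$ exceeds the realizable rate by one logarithmic term, which we do not claim is necessary.

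Here are four instances of the formula.

\begin{corollary}\label{cor:cases}
Let $h\in\cH$ and $\lambda=\log(1/\delta)$. In each case below, error $L_\D(h)+\eps$ is achievable with confidence $1-\delta$ from $O(d_{DS}/\eps+m)$ examples.
\begin{enumerate}[(a)]
\item \emph{Bounded ratio.} If $\D(y\mid x)\le(1-\gamma)\D(h(x)\mid x)$ for all $y\neq h(x)$, and $\eps\le\gamma$, then
\[m=\frac{d_N\log(2\gamma/\eps)+\lambda}{\gamma\eps}.\]
\item \emph{Diffuse labels.} If $\D(y\mid x)\le1/k$ for all $x,y$, where $2\le k\le1/\eps$, then
\[m=\frac{d_N\log k+\lambda}{k\eps^2}.\]
\item \emph{Tsybakov noise.} Let $A,q>0$. If $\Delta(x)=\D(h(x)\mid x)-\max_{y\ne h(x)}\D(y\mid x)$ is non-negative and $\Pr[\Delta(x)\le t]\le At^q$ for all $t>0$, then
\[m=C_{A,q}\,\frac{d_N+\lambda}{\eps^{(2+q)/(1+q)}}.\]
\item \emph{Small error.} If $L_\D(h)\le L$, then $m=(L+\eps)(d_N+\lambda)/\eps^2$.
\end{enumerate}
\end{corollary}

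In (a), (b) and (c) the gain over the earlier multiclass bounds is polynomial. For example, suppose that the label $h(x)$ has probability $10^{-6}$ and every other label has at most half of that. Then (a) applies with $\gamma=\frac12$, and the number $10^{-6}$ plays no role. Case (c) extends the rate of \citet{HWX26} to every learnable multiclass class. Case (d) shows that Theorem~\ref{thm:ub} contains the bounds of \citet{BCDMY22}, \citet{CEH25}, \citet{Pab26} and \citet{LHJG26}, with no logarithmic factors.

The learner of Theorem~\ref{thm:ub} is told the profile. This can be avoided at the price of adding $\log\log n$ to $\log(1/\delta)$.

\begin{corollary}[Unknown Profile]\label{cor:adapt}
For every class $\cH$, every $n\ge4$ and every $\delta\le\frac12$, one learner on $n$ examples satisfies the following for all $\D$, all $h\in\cH$ and all $\eps\le1$. If $n\ge C\cdot M(\eps,\delta/\log n)$, where $M$ is computed from $a_j=\Top_j(\D,h)$ and $b_j=\All_j(\D,h)$, then its error is at most $L_\D(h)+\eps$ with probability at least $1-\delta$.
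\end{corollary}

\subsection{Roadmap}
Section~\ref{sec:bg} collects what we need about orientations and divergences. Section~\ref{sec:hints} sets up a Bayesian problem, and shows what a learner can do with a few bits of information about the benchmark. Section~\ref{sec:ub} removes these bits and proves Theorem~\ref{thm:ub} and its corollaries. It opens with an overview of the proof and of the ideas we borrow. Section~\ref{sec:lb}, which can be read on its own, proves Theorem~\ref{thm:lb}.

\section{Orientations and Divergences}\label{sec:bg}

\subsection{Dimensions and Orientations}
A \emph{pseudo-cube} is a finite non-empty set $F\subseteq\Y^d$ in which every word can be changed at any one coordinate to give another word of $F$. The DS dimension of $\cH$ is the largest $d$ such that the projection of $\cH$ to some $d$ points contains a pseudo-cube. The Natarajan dimension is defined in the same way, with products of $d$ two-element sets in place of pseudo-cubes. For two labels, both are the VC dimension.

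An \emph{orientation} of the one-inclusion graph of $F\subseteq\Y^q$ is a rule that guesses each coordinate of a word of $F$ from its other coordinates. The \emph{out-degree} of a word is the number of wrong guesses on it. We use three known bounds.

\begin{fact}\label{fact:known}
Let $F\subseteq\Y^q$ be finite, with DS and Natarajan dimensions at most $d_{DS}$ and $d_N$.
\begin{enumerate}[(a)]
\item There is an orientation with out-degrees at most $d_{DS}$ \citep{Pab26}. The binary case is due to \citet{HLW94}.
\item If each coordinate takes at most $k\ge2$ values, there is an orientation with out-degrees at most $20d_N\log k$ \citep[Section~3]{BCDMY22}.
\item If each coordinate takes at most $k$ values, then $|F|\le\sum_{i\le d_N}\binom qik^{2i}\le\bigl(ek^2(1+q/d_N)\bigr)^{d_N}$ \citep{HL95}.
\end{enumerate}
\end{fact}

We also need an orientation that tolerates a few false examples. The device of orienting a cube shell by shell is due to \citet{Long99}.

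\begin{lemma}[Orientations with Corruptions]\label{lem:corrupt}
Let $g:\X\to\Y$, and let $(x_1,y_1),\ldots,(x_q,y_q)$ satisfy $y_i\ne g(x_i)$. A word $w\in\{0,1\}^q$ selects the label $y_i$ if $w_i=1$, and the label $g(x_i)$ if $w_i=0$. Let $r(w)$ be the least number of selected labels with which a member of $\cH$ disagrees. Then $\{0,1\}^q$ has an orientation in which every $w$ has out-degree at most $40(d_N+r(w)+1)$.
\end{lemma}

\begin{proof}
We claim that $F_r=\{w:r(w)\le r\}$ has VC dimension at most $20(d_N+r)$. Take $p\ge20(d_N+r)$ coordinates. A pattern of $F_r$ on them is given by at most $r$ exceptional coordinates, by the bits there, and by a pattern on the remaining coordinates that fully agrees with a member of $\cH$. Patterns of the last kind form a class of VC dimension at most $d_N$. Since $\sum_{i\le p/20}\binom pi\le2^{0.3p}$, Sauer's lemma bounds the number of patterns by $2^{0.3p}2^{0.05p}2^{0.3p}<2^p$. The claim follows.

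Orient each $F_r$ by Fact~\ref{fact:known}(a). Orient an edge of the cube as in the first $F_r$ that contains both its ends. The function $r$ changes by at most one along an edge. So the edges at $w$ are oriented by $F_{r(w)}$ or by $F_{r(w)+1}$.
\end{proof}

\subsection{Changing the Measure}
The following standard inequalities transfer expectations between nearby distributions.

\begin{lemma}\label{lem:change}
Let $P,P'$ be discrete distributions with $\KL(P\|P')\le\kappa$.
\begin{enumerate}[(a)]
\item If $|\xi|\le1$, then $|\E_P\xi-\E_{P'}\xi|\le2\sqrt{\kappa\min\{\E_P\xi^2,\E_{P'}\xi^2\}}+\kappa$.
\item If $0\le\xi\le1$ and $0<\eta\le1$, then $\E_P\xi\le(1+\eta)\E_{P'}\xi+2\kappa/\eta$. The same holds with $P$ and $P'$ exchanged.
\item For every event $E$ and every $\ell>0$, we have $\ell\,P(E)\le\kappa+2^{\ell+1}P'(E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u=\sqrt P-\sqrt{P'}$. The squared Hellinger distance $\sum u^2$ is at most $\kappa$. Since $P-P'=2u\sqrt P-u^2=2u\sqrt{P'}+u^2$, Cauchy--Schwarz gives (a). Item (b) follows from (a) and $\xi^2\le\xi$. The Donsker--Varadhan inequality gives $\ell P(E)\le\kappa+\log(1+2^\ell P'(E))$, which implies (c).
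\end{proof}

\section{Learning with Hints}\label{sec:hints}

Fix a class, a profile and $\eps$. From now on we abbreviate
\[
\ell_j=\log\Bigl(2+\frac{W_j}{2^j\eps}\Bigr),\qquad \Sigma=d_{DS}+d_N\sum_{j=0}^J2^j\ell_j .
\]

\subsection{A Bayesian Problem}
Consider a random concept $h$, which takes finitely many values in $\cH$, together with discrete random examples $Z_1,\ldots,Z_N$ and a test example $Z=(X,Y)$. We assume that the joint law is invariant under permutations of the $N+1$ examples. The learner knows this law. We may replace $\cH$ by the support of $h$, so all projections of $\cH$ are finite. Write $Z_{\le t}=(Z_1,\ldots,Z_t)$, and let $B$ be the event $h(X)=Y$.

The noise profile enters through two inequalities. They are derived in Section~\ref{sec:wrap}.

\begin{definition}[Admissible Law]
The joint law is \emph{admissible} if
\begin{equation}\label{eq:adm0}
\Pr[\neg B]\le2b_0+\eps,
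\end{equation}
and the following holds for all $0\le i\le J$ and $k\ge2$. If $\Gamma\subseteq\Y$ is a function of $(h,Z_{\le N},X)$ whose size is always $0$ or $k$, then
\begin{equation}\label{eq:adm}
\tfrac1k\Pr[Y\in\Gamma]\le(1-2^{-i-2})\Pr[B,\ \Gamma\ne\emptyset]+2\min\{a_i,b_i/k\}+2^{i-J}\eps .
\end{equation}
\end{definition}

For a classifier $f$ that is a function of $(h,Z_{\le N})$, define
\[
\miss(f)=\Pr[B,\ f(X)\ne Y],\qquad \extra(f)=\Pr[\neg B,\ f(X)=Y].
\]
The \emph{regret} $\reg(f)=\miss(f)-\extra(f)$ is the error of $f$ minus that of $h$. Let $P_t(y\mid x)=\Pr[Y=y\mid Z_{\le t},X=x]$, and let $g_t(x)$ be a label that maximizes it. The heart of the paper is the next statement, which is proved in Section~\ref{sec:chain}.

\begin{prop}[The Bayesian Bound]\label{prop:bayes}
If the law is admissible and $N\ge C\Sigma/\eps$, then $\reg(g_N)\le\eps$.
\end{prop}

Until then, the law is admissible. Choose $i\le J$ with $2^ia_i=V_J\le2^J\eps$. Apply \eqref{eq:adm} to the set that is $\{f(X),h(X)\}$ when these labels differ, and is empty otherwise. The result is $2^{-i-1}\miss(f)\le\reg(f)+4a_i+2\eps$. Hence every $f$ satisfies
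\begin{equation}\label{eq:var}
\miss(f)\le2^{J+1}\bigl(\reg(f)_++6\eps\bigr),\qquad \reg(f)\ge-6\cdot2^J\eps .
\end{equation}

\subsection{Hints}
We read the examples in order. At time $t$, a \emph{hint} is a discrete random variable $\omega$ that is a function of $(h,Z_{\le t})$. Its \emph{cost} is the entropy $\mathrm H(\omega\mid Z_{\le t})$. An object is \emph{available} if it is a function of $(Z_{\le t},\omega)$. A construction \emph{uses $m$ examples and $c$ bits} if it advances the time by $m$, and extends the hint by some $\omega'$ with $\mathrm H(\omega'\mid Z_{\le t+m},\omega)\le c$. By the chain rule, the cost of a hint is at most the total number of bits used.

All probabilities below are unconditional. In particular, batch sizes and decisions to stop depend only on the law, so all times are deterministic. We always assume that $N$ is large enough to supply the examples we use.

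Our hints are of one kind. Let $E$ be an event determined by $(h,Z_{\le t},Z)$. To \emph{mark} $E$ on a batch of $m$ new examples is to reveal, for each example of the batch, whether $E$ holds with that example in place of $Z$.

\begin{claim}[The Price of Marks]\label{claim:marks}
Suppose that $\Pr[E]\le\tau$, and that $E$ implies $Z\in\cE$ for an available set $\cE$ with $\Pr[Z\in\cE]\le w$. Then marking $E$ on $m$ examples uses at most $m\tau\log(e(1+w/\tau))$ bits.
\end{claim}

\begin{proof}
By exchangeability, each mark costs at most $\mathrm H(1_E\mid1_{Z\in\cE})\le p\log(e(w+\tau)/p)$, where $p=\Pr[E]$. This expression increases with $p$ on $[0,\tau]$.
\end{proof}

A cheap hint soon says little about the test label. For a time $t'$, let $\tilde Y$ be drawn from $P_{t'}(\cdot\mid X)$, independently of everything else given $(Z_{\le t'},X)$.

\begin{claim}[Hints Fade]\label{claim:fade}
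Let $\omega$ be a hint of cost at most $c$ at time $t$, and let $I(t')=\mathrm I(\omega;Z\mid Z_{\le t'})$. The average of $I(t')$ over $t\le t'<t+m$ is at most $c/m$. Moreover, the divergence of the law of $(Z_{\le t'},\omega,X,Y)$ from that of $(Z_{\le t'},\omega,X,\tilde Y)$ is at most $I(t')$.
\end{claim}

\begin{proof}
By exchangeability, $I(t')=\mathrm I(\omega;Z_{t'+1}\mid Z_{\le t'})$. By the chain rule, these terms sum to at most $c$. The divergence equals $\mathrm I(\omega;Y\mid Z_{\le t'},X)\le I(t')$.
\end{proof}

\subsection{Three Operations on Menus}\label{sec:ops}
Fix $\rho\in[\eps,1]$ and a classifier $g$ that is determined by the examples read so far, with $0\le\reg(g)\le\rho$. Put
\[v=\min\{1,2^{J+4}\rho\}\ge\rho.\]
By \eqref{eq:var}, for every $f$,
\begin{equation}\label{eq:v}
\extra(g)\le\miss(g)\le v,\qquad \Pr[f(X)=Y]-\Pr[g(X)=Y]\le v .
\end{equation}

Following \citet{BCDMY22}, a \emph{$k$-menu} $\mu$ assigns at most $k$ labels to each point. It \emph{avoids} $g$ if $g(x)\notin\mu(x)$ for all $x$. Its \emph{volume} is $\Pr[Y\in\mu(X)]$. Its \emph{weight} is its volume plus $\Pr[Y=g(X),\ \mu(X)\ne\emptyset]$. The weight of a union of menus is at most the sum of their weights.

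A \emph{target} at time $t$ is an event $T\subseteq B$ determined by $(h,Z_{\le t},Z)$. A menu $\mu$ \emph{loses} the amount $\Pr[T,\ Y\notin\mu(X)]$ of the target, and $T$ \emph{lies in} $\mu$ if nothing is lost. We regard a classifier as a $1$-menu.

\begin{lemma}\label{lem:ops}
Let $T$ be a target with $\Pr[T]\le\tau$. After $T$ is marked on $m$ examples, the following objects are available.
\begin{description}
\item[Predict] A classifier that loses at most $d_{DS}/m$. If $T$ lies in an available $3$-menu, a classifier that loses at most $40d_N/m$ and chooses from the menu wherever it is non-empty.
\item[Shrink] If $T$ lies in an available $k^2$-menu, where $k\ge2$, a sub-menu of size $k$ that loses at most $\frac{d_N}m\bigl(6+\log(1+\frac{(m+1)\tau}{d_N})\bigr)$.
\item[Trim] If $T$ lies in an available $k$-menu that avoids $g$, and $m\ge d_N/v$, a sub-menu of weight at most $321kv$ that loses at most $160d_N/m$.
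\end{description}
\end{lemma}

\begin{proof}
Given $(h,Z_{\le t})$, the batch and the test example are exchangeable. So we may insert the test example into the batch at a random position, and use the leave-one-out argument. This position, and any other coins tossed for the batch, are fixed at the end to values that do at least as well as the average.

\emph{Predict.} Project $\cH$ to the marked points and the query point, and guess the label of the query by the orientation of Fact~\ref{fact:known}(a). At most $d_{DS}$ of the marked examples among all $m+1$ are guessed wrongly. So the test example is marked and guessed wrongly with probability at most $d_{DS}/(m+1)$. For the second statement, keep only the words that respect the menu, and use Fact~\ref{fact:known}(b).

\emph{Shrink.} Condition on $(Z_{\le t},\omega)$, and on the points and the marks of all $m+1$ examples. Erase the labels of the unmarked examples. By Fact~\ref{fact:known}(c) and Jensen's inequality, the remaining labels have conditional entropy at most
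\[
c=d_N\log\bigl(ek^4(1+(m+1)\tau/d_N)\bigr).
\]
The entropies of the $m+1$ entries, each given all the others, are equal, and they sum to at most $c$. Let $Q(\cdot\mid x)$ be the law of $Y$ given $(Z_{\le t},\omega)$, the marked batch after erasure, $X=x$ and $T$. We have shown that $\E[1_T\log(1/Q(Y\mid X))]\le c/(m+1)$. By Markov's inequality, the $k$-menu $\{y:Q(y\mid x)\ge1/k\}$ loses at most $c/((m+1)\log k)$.

\emph{Trim.} Let $\mu$ be the menu, and let $\sigma=d_N/(mv)\le1$. Turn examples into pairs that carry bits, as follows. A marked example $(x,y)$ becomes the pair $(x,y)$ with bit $1$. An example $(x,g(x))$ becomes at most one pair $(x,y)$ with bit $0$, where each $y\in\mu(x)$ has probability $\sigma/k$. Everything else is discarded. Let $\mu'(x)$ consist of the $y\in\mu(x)$ for which the orientation of Lemma~\ref{lem:corrupt}, on the pairs of the batch together with $(x,y)$, guesses bit $1$ for $(x,y)$.

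The concept $h$ disagrees with a selected label only at a pair with bit $0$ and $h(x)\ne g(x)$. Among $m+1$ examples, the expected number of such pairs is at most $(m+1)\sigma\,\extra(g)\le2d_N$. The expected out-degree is thus at most $160d_N$, and so
\[
\Pr[T,\ Y\notin\mu'(X)]+\frac\sigma k\,\E\bigl[|\mu'(X)|\,1_{Y=g(X)}\bigr]\le\frac{160d_N}m .
\]
This bounds the loss, and it shows that $\E[|\mu'(X)|1_{Y=g(X)}]\le160kv$. Now split $\mu'$ into $k$ partial classifiers, and complete each of them by $g$. Summing the second inequality of \eqref{eq:v} over them shows that the volume of $\mu'$ is at most $160kv+kv$. The weight is at most $321kv$.
\end{proof}

\subsection{Patches}
We want to pick the correct label out of a $K$-menu on most of a target. Doing so at once, by Fact~\ref{fact:known}(b), takes about $d_N\log K$ marked examples at about $\log K$ bits each. The next lemma saves one of the two logarithms.

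\begin{lemma}[Patches]\label{lem:patch}
Let $K\ge2$, and let $\mu$ be an available $K$-menu that avoids $g$ and has volume at most $Kv$. Let $T$ be a target that lies in $\mu$, with $\Pr[T]\le\tau=2^{-s}v$ for some $s\ge0$. Using
\[
O(d_N\log K/\tau)\text{ examples}\quad\text{and}\quad O\bigl(d_N(\log K+(s+1)^2)\bigr)\text{ bits},
\]
we can make available a sub-menu of size one and weight at most $321v$ that loses at most $\tau/8$.
\end{lemma}

\begin{proof}
Increase $K$ to the form $2^{2^R}$; this at most doubles $\log K$. There are $R+1$ rounds. Round $r$ starts with a menu of size $k_r=2^{2^{R+1-r}}$ and volume at most $321k_rv$. If $r\le R$, shrink it to size $\sqrt{k_r}$. If $r=R+1$, then $k_r=2$, and we use the second form of prediction to reach size one. In both cases, trim the result. Each operation is applied to the part of $T$ that lies in the current menu, on a new batch of $m_r=\lceil C_0r^3d_N/\tau\rceil$ examples.

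Round $r$ loses $O(\tau\log(C_0r)/(C_0r^3))$. For a large constant $C_0$, the total loss is at most $\tau/8$. The number of examples is $O(d_N(R+1)^4/\tau)=O(d_N2^R/\tau)$. By Claim~\ref{claim:marks}, round $r$ uses $O(d_Nr^3(2^{R-r}+s+1))$ bits. The sum over all rounds is $O(d_N(2^R+(R+1)^4(s+1)))$. Finally, $(R+1)^4(s+1)\le(R+1)^8+(s+1)^2$ and $(R+1)^8=O(2^R)$.
\end{proof}

\section{The Upper Bound}\label{sec:ub}

\subsection{Outline}
We halve the regret again and again, and pay $O(\Sigma/\rho)$ examples to pass from $\rho$ to $\rho/2$. Small regret alone is too weak an induction hypothesis, because it does not say where the remaining errors are. We maintain the following property instead.

\begin{definition}[Good Time]
A time $t$ is \emph{$\rho$-good} if there is a classifier $f$, which may depend on $(h,Z_{\le N})$, such that every set $\cE\subseteq\X\times\Y$ determined by $Z_{\le t}$ satisfies
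\begin{equation}\label{eq:good}
\Pr[B,\ Z\in\cE]\le\E\bigl[P_t(f(X)\mid X)\,1_{(X,f(X))\in\cE}\bigr]+\rho .
\end{equation}
\end{definition}

In words, the successes of $h$ are accounted for by a classifier that is scored against the learner's own forecast. Time $0$ is $1$-good. If $t$ is $\rho$-good, then $\cE=\X\times\Y$ gives $\reg(g_t)\le\rho$.

One halving has three steps. First, a good time yields a menu for each level $j$. Second, we enlarge the menu of level $0$ so that it covers almost all successes of $h$. This is the only use of the DS dimension. Third, we use patches from these menus to build a chain of hinted classifiers that leads from $g_t$ to a classifier about as good as $h$. When the hints fade, we reach a better time.

Several ideas come from earlier work. Reducing the label set by menus is due to \citet{BCDMY22}. \citet{CEH25} observed that an agnostic menu should cover the examples on which the benchmark is correct, and that only this task needs the DS dimension. \citet{HWX26} treat each dyadic level of the margin separately in the binary case. Bounding Bayesian regret by mutual information follows \citet{RVR16} and \citet{XR20}; see \citet{HMK22} for its combination with the minimax theorem. Marking is in the spirit of the pinning lemma of \citet{Mon08}, and mutual information was chained by \citet{AAV18}.

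Since $g_N$ is the best classifier determined by $Z_{\le N}$, in proving Proposition~\ref{prop:bayes} we may assume that
\begin{equation}\label{eq:stand}
\reg(g_t)\ge0\qquad\text{for all }t\le N .
\end{equation}
In the next three lemmas, $t$ is a $\rho$-good time with $\eps\le\rho\le1$, and $g=g_t$. So Section~\ref{sec:ops} applies. For a menu $\mu$, write
\[
U(\mu)=\Pr[B,\ Y\ne g(X),\ Y\notin\mu(X)].
\]

\subsection{Menus from a Good Time}

\begin{lemma}[A Menu for Each Level]\label{lem:menus}
There are menus $\mu_0,\ldots,\mu_J$ that avoid $g$ and are determined by $Z_{\le t}$, and numbers $K_j\ge2$ with $\log K_j=O(\ell_j+J-j)$, such that $\mu_j$ has size at most $K_j$ and volume at most $K_jv$, and
\[
\sum_{j=0}^J2^{-j}U(\mu_j)=O(\rho).
\]
\end{lemma}

\begin{proof}
Let $p(x)=P_t(g(x)\mid x)$. For a set $A\subseteq\X$ determined by $Z_{\le t}$, put
\[
\pi(A)=\E[p(X)1_{X\in A}],\qquad r(A)=\Pr[B,\ X\in A]-\pi(A).
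\]
The function $r$ is additive, and $r(A)\le\rho$ by \eqref{eq:good}. So the values $r(A)_+$ over disjoint sets sum to at most $\rho$.

Fix $j$, and choose $i\le j$ with $W_j=2^ib_i$. Define
\[
\cN_j(x)=\{y:P_t(y\mid x)\ge(1-2^{-i-3})p(x)\},\qquad k_j=\lceil2^{\ell_j}\rceil2^{J-j}.
\]
Let $A_j=\{x:|\cN_j(x)|>k_j\}$. Set $\mu_j(x)=\cN_j(x)\setminus\{g(x)\}$ outside $A_j$, and $\mu_j(x)=\emptyset$ on $A_j$.

Suppose that $|\cN_j(x)|\ge k\ge2$ throughout a set $A$ as above. Apply \eqref{eq:adm} to the set that consists of $k$ labels of $\cN_j(X)$ when $X\in A$, and is empty otherwise. We get
\[
(1-2^{-i-3})\pi(A)\le(1-2^{-i-2})(\pi(A)+r(A))+2b_i/k+2^{i-J}\eps .
\]
Rearrange, multiply by $2^{i-j}\le1$, and use $2^{-j}W_j\le2^{\ell_j}\eps$. This gives
\begin{equation}\label{eq:region}
2^{-j-3}\pi(A)\le r(A)_++2^{\ell_j+1}\eps/k+2^{j-J}\eps .
\end{equation}

For the volume, take $k=2$ and $A=\{x:|\cN_j(x)|\ge2\}$. Then \eqref{eq:region} gives $\pi(A)\le2^{\ell_j}v$. The volume of $\mu_j$ is at most $k_j\pi(A)$, so we can take $K_j=k_j^2$.

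Next apply \eqref{eq:region} with $k=k_j$ to the disjoint sets $A_j'=A_j\setminus\bigcup_{j'<j}A_{j'}$. We obtain
\begin{equation}\label{eq:crowded}
\sum_j2^{-j}\pi(A_j)\le2\sum_j2^{-j}\pi(A_j')\le16(\rho+6\eps).
\end{equation}
Let $f$ be the classifier in \eqref{eq:good}. That inequality gives
\[
U(\mu_j)\le\rho+\pi(A_j)+\E\bigl[p(X)1_{f(X)\notin\cN_j(X)}\bigr].
\]
If $f(x)\notin\cN_j(x)$, then $2^{-j-3}p(x)<p(x)-P_t(f(x)\mid x)$. Summing a geometric series,
\[
\sum_j2^{-j}\E\bigl[p(X)1_{f(X)\notin\cN_j(X)}\bigr]\le16\,\E\bigl[p(X)-P_t(f(X)\mid X)\bigr]\le16\rho .
\]
The last step holds because $\E\,p(X)\le\Pr[B]\le\E P_t(f(X)\mid X)+\rho$, by \eqref{eq:stand} and \eqref{eq:good}. Together with \eqref{eq:crowded}, this proves the lemma.
\end{proof}

\subsection{Rare Labels}
Lemma~\ref{lem:menus} gives $U(\mu_0)=O(\rho)$. To make progress we need a small constant here. Fix $\alpha=1/72$.

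\begin{lemma}[Covering the Rest]\label{lem:rare}
After $O(d_{DS}/\rho)$ more examples, the menu $\mu_0$ can be enlarged so that $U(\mu_0)\le\alpha\rho/4$. The new menu is determined by the examples alone. It avoids $g$ and satisfies the bounds of Lemma~\ref{lem:menus}.
\end{lemma}

The hint in the proof costs $d_{DS}\ell_0$ bits. The factor $\ell_0$ is recovered because a correct guess of a very unlikely label carries $\ell_0$ bits.

\begin{proof}
By \eqref{eq:adm0},
\begin{equation}\label{eq:errg}
\Pr[Y\ne g(X)]\le2b_0+\eps+\rho\le2^{\ell_0+1}\rho .
\end{equation}
Let $T$ be the event in the definition of $U(\mu_0)$. It is a target of probability $O(\rho)$. Apply the first form of prediction to $T$, delete the labels of $g$ from the resulting $1$-menu, and trim it with respect to the part of $T$ that lies in it. With batches of size $O(d_{DS}/\rho)$, we obtain a $1$-menu $\mu'$ of weight $O(v)$ that loses at most $\alpha\rho/8$ of $T$. By Claim~\ref{claim:marks} and \eqref{eq:errg}, the hint costs $O(d_{DS}\ell_0)$ bits. By the weight bound and \eqref{eq:errg}, we also have $\Pr[\mu'(X)\ne\emptyset]=O(2^{\ell_0+J}\rho)$.

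By Claim~\ref{claim:fade}, within $O(d_{DS}/\rho)$ further examples there is a time $t'$ with $I(t')\le\alpha\rho\ell_0/16$. Consider the event
\[
E=\{Y\in\mu'(X),\ P_{t'}(Y\mid X)<1/k\}.
\]
With $\tilde Y$ in place of $Y$, its probability is at most $\Pr[\mu'(X)\ne\emptyset]/k$. For a suitable $k=O(4^{\ell_0}2^J)$, this is at most $2^{-\ell_0-1}\alpha\rho/16$. Lemma~\ref{lem:change}(c) with $\ell=\ell_0\ge1$ now gives $\Pr[E]\le\alpha\rho/8$.

Add to $\mu_0(x)$ all labels $y\ne g(x)$ with $P_{t'}(y\mid x)\ge1/k$. What remains uncovered is either lost by $\mu'$ or contained in $E$. The size grows by at most $k$, and the volume is bounded by \eqref{eq:errg}. The new menu does not depend on the hint, which we discard.
\end{proof}

\subsection{The Chain}\label{sec:chain}

\begin{lemma}[Halving]\label{lem:halve}
Some time $t'\le t+O(\Sigma/\rho)$ is $\rho/2$-good.
\end{lemma}

\begin{proof}
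Take the menus of Lemmas~\ref{lem:menus} and~\ref{lem:rare}. Put $U_j=U(\mu_j)$ for $j\le J$, and $U_{J+1}=v$. Since $\sum_{j\le J}2^j(J-j)=O(2^J)$, we have
\begin{equation}\label{eq:two}
\sum_{j=0}^J2^{-j}U_{j+1}=O(\rho),\qquad d_N\sum_{j=0}^J2^j\log K_j=O(\Sigma).
\end{equation}

\emph{Building the chain.} Let $\tau_s=2^{-s}v$. We construct available classifiers $f_s$ and menus $\nu_s$ such that $\miss(f_s)\le\tau_s$, the weight of $\nu_s$ is at most $321sv$, and $f_s(x)\in\{g(x)\}\cup\nu_s(x)$. Start with $f_0=g$ and the empty menu. Stop at the first index $u$ for which
\[
\tau_u\le\alpha\rho\qquad\text{or}\qquad\extra(f_u)>4\tau_u .
\]

Suppose that we did not stop at $s$. Let $j(s)$ be the largest $j\le J$ with $U_j\le\tau_s/4$. It exists because $U_0\le\alpha\rho/4$. Apply Lemma~\ref{lem:patch} to the menu $\mu_{j(s)}$ and the target $\{B,\ f_s(X)\ne Y,\ Y\in\mu_{j(s)}(X)\}$. Let $\mu'$ be the resulting $1$-menu, and put $\nu_{s+1}=\nu_s\cup\mu'$.

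We now merge $\mu'$ into $f_s$. Let $\mu''(x)=\{g(x),f_s(x)\}\cup\mu'(x)$ where $\nu_{s+1}(x)\ne\emptyset$, and let $\mu''$ be empty elsewhere. This is a $3$-menu, and its volume is at most the weight of $\nu_{s+1}$. Apply the second form of prediction to the target $\{B,\ Y\in\mu''(X)\}$, with $\lceil320d_N/\tau_s\rceil$ examples. Let $f_{s+1}$ be the result where $\mu''$ is non-empty, and $g$ elsewhere.

This last target may be large, but $f_s$ already predicts its marks well. It is enough to mark the event that $Y\in\mu''(X)$ and exactly one of $h,f_s$ is correct. That event has probability at most $\miss(f_s)+\extra(f_s)\le5\tau_s$. By Claim~\ref{claim:marks}, the merge uses $O(d_N(s+1))$ bits.

If $h$ is correct and $f_{s+1}$ is not, then either the merge failed or $Y\notin\{g(X),f_s(X)\}\cup\mu'(X)$. In the latter case, the example is counted in $U_{j(s)}$ or is lost by $\mu'$. Therefore
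\[
\miss(f_{s+1})\le\tau_s/8+\tau_s/4+\tau_s/8=\tau_{s+1}.
\]

\emph{The cost of the chain.} Step $s$ uses $O(d_N\log K_{j(s)}/\tau_s)$ examples. As $\tau_s>\alpha\rho$ for $s<u$, the whole chain uses $O(\Sigma/\rho)$ examples. Step $s$ uses $c_s=O(d_N(\log K_{j(s)}+(s+1)^2))$ bits. If $j(s)=j$, then $\tau_s\le4U_{j+1}$. Summing geometric series,
\begin{align*}
\sum_{s<u}\sqrt{\tau_s(c_0+\dots+c_s)}&\le4\sum_{s<u}\sqrt{\tau_sc_s}\\
&=O\Bigl(\sqrt{d_Nv}+\sum_{j=0}^J\sqrt{d_NU_{j+1}\log K_j}\Bigr)=O\bigl(\sqrt{\Sigma\rho}\bigr).
\end{align*}
The last step is Cauchy--Schwarz and \eqref{eq:two}.

\emph{Letting the hints fade.} Let $I_s(t')$ be the information of Claim~\ref{claim:fade} for the hints of steps $0,\ldots,s$. Average over the $m$ times that follow the construction. By concavity of the square root, for a suitable $m=O(\Sigma/\rho)$ one of these times $t'$ satisfies
\[
\eta:=\sum_{s<u}\sqrt{\tau_sI_s}\le\alpha\rho,\qquad\text{where }I_s=I_s(t').
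\]
Since $\tau_s>\eta$, we have $I_s\le\tau_s$. Hence $\sum_{s<u}I_s\le\eta$ as well.

Let $\cE$ be determined by $Z_{\le t'}$, and define
\[
\xi_s(y)=1_{(X,y)\in\cE}\bigl(1_{f_{s+1}(X)=y}-1_{f_s(X)=y}\bigr).
\]
Write $z=\extra(f_u)$. The second moment $\E\xi_s(Y)^2$ is at most the sum of $\miss+\extra$ for $f_s$ and for $f_{s+1}$. This is at most $8\tau_s$ when $s<u-1$, and at most $8\tau_s+z$ when $s=u-1$. By Claim~\ref{claim:fade} and Lemma~\ref{lem:change}(a),
\[
\sum_{s<u}\bigl|\E\xi_s(Y)-\E\xi_s(\tilde Y)\bigr|\le7\eta+2\sqrt{z\eta}\le9\eta+z/2 .
\]
The functions $\xi_s$ telescope. Their starting point $f_0=g$ needs no hint, so it behaves in the same way on $Y$ and on $\tilde Y$. We conclude that
\begin{equation}\label{eq:tele}
\Pr[f_u(X)=Y,\ Z\in\cE]\le\E\bigl[P_{t'}(f_u(X)\mid X)1_{(X,f_u(X))\in\cE}\bigr]+9\eta+z/2 .
\end{equation}

\emph{The chain did not stop too early.} Take $\cE=\X\times\Y$ in \eqref{eq:tele}. The left side is at least $\Pr[B]-\tau_u+z$. The expectation on the right is at most $\Pr[g_{t'}(X)=Y]$, which is at most $\Pr[B]$ by \eqref{eq:stand}. So $z\le2\tau_u+18\eta$. If we stopped because $z>4\tau_u$, it follows that $\tau_u\le9\eta$. Under either stopping rule, then, $\tau_u\le9\alpha\rho$ and $z\le36\alpha\rho$.

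For every $\cE$, the probability $\Pr[B,\ Z\in\cE]$ exceeds the left side of \eqref{eq:tele} by at most $\tau_u$. So \eqref{eq:good} holds at time $t'$ for $f_u$, with error $\tau_u+9\eta+z/2\le36\alpha\rho=\rho/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
Start at time $0$, and apply Lemma~\ref{lem:halve} for $\rho=1,\frac12,\frac14,\ldots$ as long as $\rho\ge\eps$. We reach an $\eps$-good time $t=O(\Sigma/\eps)$. Thus $\reg(g_N)\le\reg(g_t)\le\eps$.
\end{proof}

\subsection{Wrapping-up}\label{sec:wrap}
Halving $\eps$ increases $J$ by at most one, so $M(\eps/2,\delta/2)=O(M(\eps,\delta))$. We may therefore lose constant factors in $\eps$ and $\delta$. Write $\lambda=\log(1/\delta)\ge1$.

We need one fact about validation. Let $(\D,h)$ obey the profile. For a fixed classifier $f$, let $e(f)=L_\D(f)-L_\D(h)$, and let $\hat e(f)$ be its estimate on $m$ independent examples.

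\begin{claim}[Validation]\label{claim:valid}
For every $s>0$, with probability at least $1-2\exp(-s)$,
\[|\hat e(f)-e(f)|\le|e(f)|/2+\eps+5\cdot2^Js/m.\]
\end{claim}

\begin{proof}
Let $p=\Pr_\D[h(x)=y\ne f(x)]$. The definition of $\Top_i$ gives $2^{-i}p\le a_i+e(f)$ for every $i$. So $p\le2^J(\eps+|e(f)|)$. The difference between the losses of $f$ and $h$ has second moment $2p-e(f)\le2^J(2\eps+3|e(f)|)$. Apply Bernstein's inequality and the AM--GM inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $n\ge C\cdot M(\eps,\delta)$.

\emph{A game.} The learner chooses a map $A$ that assigns to each sample $S$ of size $n$ and each point $x$ non-negative weights $A(S,x,y)$, whose sum over $y$ is at most one. These maps form a compact convex set in the product topology. The adversary chooses a joint law $Q$ of a pair $\theta=(\D,h)$ and a sample $S$. The pair takes finitely many values, each of which has $h\in\cH$ and obeys the profile. The sample may be biased, subject to
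\[
\E_\theta\,\KL(Q_{S\mid\theta}\,\|\,\D^n)\le\lambda .
\]
These laws form a convex set. The learner pays $\E_Q[1-\sum_{x,y}\D(x,y)A(S,x,y)-L_\D(h)]$. The payment is affine in each strategy, and it is continuous in $A$.

We claim that every $Q$ has a response that pays at most $3\eps$. The learner can shuffle the sample, and this does not increase the divergence. So assume that $S=(Z_1,\ldots,Z_n)$ is exchangeable given $\theta$. Let $\kappa_t$ be the expected divergence from $\D$ of the law of $Z_{t+1}$ given $(\theta,Z_{\le t})$. These numbers sum to at most $\lambda$. They are non-decreasing, by exchangeability and convexity. For $N=\lfloor n/2\rfloor$ we get
\[
\kappa:=\kappa_N\le2\lambda/n\le2^{-J}\eps/64 .
\]
Take $Z=Z_{N+1}$ as the test example. Let $\Pr'$ refer to the law in which $Z$ is replaced by a fresh example from $\D$. The divergence between the two laws of $(\theta,Z_{\le N},Z)$ is $\kappa$.

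We check admissibility. Since $\Pr'[\neg B]\le b_0$, Lemma~\ref{lem:change}(b) gives \eqref{eq:adm0}. Let $\Gamma$ be as in \eqref{eq:adm}. When it is not empty, at least $k-1\ge k/2$ of its labels differ from $h(X)$. The definitions of $\Top_i$ and $\All_i$ therefore give
\[
\tfrac1k{\Pr}'[Y\in\Gamma]\le(1-2^{-i-1}){\Pr}'[B,\ \Gamma\ne\emptyset]+\min\{a_i,b_i/k\}.
\]
Apply Lemma~\ref{lem:change}(b) to both probabilities, with $\eta=2^{-i-4}$. We have $(1+\eta)^2(1-2^{-i-1})\le1-2^{-i-2}$, and the additive error is at most $4\kappa/\eta\le2^{i-J}\eps$. This is \eqref{eq:adm}.

By Proposition~\ref{prop:bayes}, $\reg(g_N)\le\eps$. By \eqref{eq:var}, the variable $1_B-1_{g_N(X)=Y}$ has second moment $2\miss(g_N)-\reg(g_N)\le34\cdot2^J\eps$. By Lemma~\ref{lem:change}(a), its mean under $\Pr'$ is at most $3\eps$. This mean is the payment of $g_N$, and the claim follows.

By the minimax theorem of \citet{Fan53}, a single $A$ pays at most $3\eps$ against every $Q$. Give any unused weight to an arbitrary label, so that $A(S)$ is a randomized classifier. Fix $(\D,h)$ that obeys the profile. The event that $A(S)$ has excess error above $3\eps$ has probability less than $\delta$ under $\D^n$. Otherwise, conditioning on it would be a legal strategy with payment above $3\eps$.

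\emph{A deterministic classifier.} After adjusting $\eps$, we have a randomized classifier with excess error at most $\eps$. Draw deterministic classifiers $f_1,f_2,\ldots$ from it independently, so that $\E\,e(f_i)\le\eps$. Take $m=\lceil15\cdot2^J\lambda/\eps\rceil$ new examples. Output the $f_i$ that minimizes its empirical error plus the penalty $p_i=\eps\ln(i)/\lambda$.

By Claim~\ref{claim:valid} with $s=\lambda+2\ln(2i)$, with probability at least $1-\delta$, all $i$ satisfy
\[
|\hat e(f_i)-e(f_i)|\le|e(f_i)|/2+2\eps+p_i .
\]
There is an integer $r\ge1$ with $\Pr[e(f_1)\le(10-4r)\eps]\ge2^{-r}$. Indeed, otherwise $(10-e(f_1)/\eps)/4$ would have mean at most $1+\sum_{r\ge1}2^{-r}=2$, and so $\E\,e(f_1)\ge2\eps$. With probability at least $1-\delta$, some $i\le\lceil2^r\lambda\rceil$ has $e(f_i)\le(10-4r)\eps$. This index has $p_i\le(r+2)\eps$, so
\[
\hat e(f_i)+p_i\le(15-2r)\eps+2\eps+2(r+2)\eps=21\eps .
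\]
The output $f$ thus satisfies $e(f)-|e(f)|/2\le23\eps$, which means that $e(f)\le46\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cases}]
In each case we name a profile and use $\sum_{j\le J}2^j(J-j+1)=O(2^J)$.

For (a), let $j_0=\lceil\log(1/\gamma)\rceil$. Take $a_j=b_j=1$ for $j<j_0$, and $a_j=b_j=0$ from $j_0$ on. Then $J\le j_0$ and $W_j\le1$.

For (b), take $a_j=1/k$ and $b_j=1$. Then $2^J=\Theta(1/(k\eps))$ and $W_j/(2^j\eps)\le k2^{J-j}$.

For (c), let $j\ge1$. A label $y$ contributes to $\All_j$ only if $\Delta(x)\le2^{-j}$ and $\D(x,y)\ge\D(x,h(x))/2$. It then contributes at most $2^{1-j}\D(x,y)$. So we can take $a_j=b_j=\min\{1,2A\,2^{-j(1+q)}\}$; this is also valid for $j=0$, since $A\ge1$. Let $j_0$ be least with $2A\,2^{-j_0(1+q)}\le\eps$. Then $J\le j_0$ and $W_j/(2^j\eps)\le2^{(j_0-j)(1+q)}$.

For (d), take $a_j=b_j=L$. Then $2^J=O(1+L/\eps)$ and $W_j/(2^j\eps)\le2^{J-j}$.
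\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
We round the true profile to one of $(\log n)^{O(1)}$ profiles. We may assume that $\eps$ is a power of two, that $\eps\ge1/n$ and that $2^J\le n$. Let $i_0,i_1\le J$ attain the minima in $V_J$ and $W_J$. The quantity $\All_j$ is a convex function of $2^{-j}$, so the sublevel sets of $j\mapsto2^jb_j$ are intervals. Hence $W_j=2^jb_j$ for $j\le i_1$, and $W_j=W_{i_1}$ for $i_1\le j\le J$.

Let $R=\lceil\log\log n\rceil$. For $j\le i_1$, let $q_j$ be the least integer that is at least $\min\{R,(i_1-j)/2\}$ and satisfies $W_j\le2^J\eps\,2^{2^{q_j}}$. This sequence is non-increasing, takes values in $\{0,\ldots,R\}$, and equals $R$ when $i_1-j\ge2R$. So there are $(\log n)^{O(1)}$ possibilities for $(\eps,J,i_0,i_1,q)$. Each defines a profile: set $a'_{i_0}=2^{J-i_0}\eps$ and $b'_j=2^{J-j}\eps\,2^{2^{q_j}}$ for $j\le i_1$, set the other entries to one, and lower entries as needed to get $a'_j\le b'_j\le1$. The pair $(\D,h)$ obeys its rounded profile. The rounding does not increase $J$, and it replaces $\ell_j$ by $O(\ell_j+2^{(J-j)/2})$. So $M$ grows by at most a constant factor.

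On the first half of the sample, run the learner of Theorem~\ref{thm:ub} for every possibility for which this half is large enough. Output the result with the least error on the second half. Claim~\ref{claim:valid}, with $s=O(\log(\log n/\delta))$ and a union bound, shows that its excess error is $O(\eps)$.
\end{proof}

\begin{remark}
Suppose that $\Y$ is countable and $\D$ is not discrete, and read the sums over $x$ as integrals. Draw $T$ points from the marginal of $\D$, and let $\D_T$ be uniform on them, with the conditional label distributions of $\D$. With probability tending to one as $T\to\infty$, the distribution $\D_T$ obeys any given finite number of the constraints of the doubled profile, and a sample from it uses distinct draws. Such a sample is distributed as a sample from $\D$, and is independent of the other draws. Only finitely many constraints enter \eqref{eq:M}. So Theorem~\ref{thm:ub} carries over to $\D$ whenever the learner is measurable. We do not prove that it is.
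\end{remark}

\section{The Lower Bound}\label{sec:lb}

\subsection{Outline}
It is not hard to force a single term of the sum in \eqref{eq:M}: hide the correct label among many competitors that are slightly less likely. To force all terms together, we could use a separate block of points for each level. But this would multiply the dimension by the number of levels.

Instead we nest the levels. The labels are binary words, and the correct labels of the different levels are prefixes of one word. This keeps the dimension at one. The danger is that examples from one level help with another. A second moment calculation shows that they help very little.

\subsection{The Prefix Class}

\begin{definition}[Prefix Class]
The class $\cH^{pre}_d$ has domain $[d]\times\{0,1,2,\ldots\}$. For every $d$-tuple $w$ of infinite binary words, it contains the concept $h_w$ that maps $(c,l)$ to the first $l$ letters of $w_c$.
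\end{definition}

Both dimensions of this class are $d$. The points $(c,1)$ are shattered in Natarajan's sense. Among any $d+1$ points, two share the index $c$, and the label of one of them determines the label of the other.

Assume that $\eps<\min\{a_0,\frac1{32}\}$. Then $J\ge1$, and by the minimality of $J$,
\begin{equation}\label{eq:Jmin}
W_j\ge V_j>2^{J-1}\eps\qquad\text{for all }j<J .
\end{equation}

\begin{prop}[All Levels are Hard Together]\label{prop:prefix}
Let $l_0\ge\dots\ge l_{J-1}\ge1$ be integers with $2^{l_j}\le W_j/(2^{J-2}\eps)$. For $\delta\le\frac18$, learning $\cH^{pre}_d$ under the profile requires $\Omega\bigl(\frac d\eps\sum_{j<J}2^jl_j\bigr)$ examples.
\end{prop}

\begin{proof}
Put $l_J=0$. For $j<J$ let
\[
\beta_j=l_j-l_{j+1},\qquad\gamma_j=2^{6-j},\qquad u_j=\theta\beta_j/\gamma_j^2,
\]
where $\theta$ is chosen so that $d\sum_j\gamma_ju_j=16\eps$. Then $d\sum_ju_j\le2^{J-3}\eps$, and
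\begin{equation}\label{eq:theta}
\frac1\theta=\frac d{2^{10}\eps}\sum_{j<J}2^j\beta_j\ge\frac d{2^{11}\eps}\sum_{j<J}2^jl_j .
\end{equation}
Ignore the levels with $\beta_j=0$. Define $\D_w$ as follows. At the point $(c,l_j)$, the label of $h_w$ has mass $(1+\gamma_j)u_j$, and every other word of length $l_j$ has mass $u_j$. These masses sum to at most $2^{l_0}2^{J-3}\eps+16\eps\le1$. The remaining mass goes to the point $(1,0)$, labelled by the empty word.

The pair $(\D_w,h_w)$ obeys the profile. Indeed, a wrong label of level $j$ contributes $u_j(1-(1-2^{-i})(1+\gamma_j))_+$ at level $i$. This is zero for $i>j$, and it is at most $2^{-i}u_j$ otherwise. So nothing is contributed for $i\ge J$, while for $i<J$,
\[
2^i\Top_i\le2^{J-3}\eps\le V_i\le2^ia_i,\qquad2^i\All_i\le2^{l_i}2^{J-3}\eps\le W_i\le2^ib_i .
\]

Choose $w$ uniformly at random, and suppose that the sample size $n$ satisfies $\exp(n\theta)\le1.05$. We claim that a learner labels each point $(c,l)$ with $l\ge1$ as $h_w$ does with probability at most $\frac34$. Condition on all words but $w_c$. Let $\D_0$ be obtained by equalizing the masses of the words of length $l_j$ at each point $(c,l_j)$. For a value $\sigma$ of $w_c$, let $\D_\sigma$ be the corresponding distribution, and let $\Lambda_\sigma$ be the likelihood ratio of $\D_\sigma^n$ to $\D_0^n$. The contribution of level $j$ to $\sum_z(\D_\sigma(z)-\D_0(z))(\D_{\sigma'}(z)-\D_0(z))/\D_0(z)$ is at most $\gamma_j^2u_j=\theta\beta_j$ if $\sigma,\sigma'$ share their first $l_j$ letters. It is negative otherwise. If the longest common prefix has length $r$, we get
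\[
\E_0[\Lambda_\sigma\Lambda_{\sigma'}]\le\exp(n\theta r)\le1.05^r .
\]
For a word $y$ of length $l$, let $\Lambda_y$ be the average of $\Lambda_\sigma$ over the extensions of $y$. Then
\[
\E_0\Lambda_y^2\le\sum_{r\ge0}2^{-r-1}1.05^{l+r}=1.05^l/0.95 .
\]
Let $\hat y$ be the learner's label. By Cauchy--Schwarz, it is correct with probability
\[
2^{-l}\sum_y\E_0[\Lambda_y1_{\hat y=y}]\le2^{-l}\Bigl(\sum_y\E_0\Lambda_y^2\Bigr)^{1/2}\le\Bigl(\frac{0.525^l}{0.95}\Bigr)^{1/2}\le\frac34 .
\]

The excess error is at least the sum of $\gamma_ju_j$ over the points $(c,l_j)$ at which the learner differs from $h_w$. This sum lies in $[0,16\eps]$, and its mean is at least $4\eps$. So it exceeds $\eps$ with probability at least $\frac15>\delta$. A successful learner therefore has $n=\Omega(1/\theta)$, and \eqref{eq:theta} completes the proof.
\end{proof}

\subsection{Wrapping-up}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
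(i) By \eqref{eq:Jmin}, we may take all $l_j=1$ in Proposition~\ref{prop:prefix}. The construction then uses $d$ points with two labels each, and one more point with a fixed label. Every class contains this configuration with $d=d_N-1$. This gives $\Omega(2^Jd_N/\eps)$.

With $d=1$, the same construction consists of two distributions at divergence at most $\gamma_{J-1}^2u_{J-1}=\theta$ nats. A successful learner tells them apart with error at most $\delta$. The inequality of \citet{BH79} gives $n\ge\ln(1/(4\delta))/\theta=\Omega(2^J\log(1/\delta)/\eps)$.

Realizable distributions obey every profile, so the bound $\Omega(d_{DS}/\eps)$ is known \citep{DS14,HMZ24}. We recall the reason. Take a uniformly random word of a pseudo-cube of dimension $d_{DS}\ge2$. Give one point mass $1-16\eps$, and spread the rest evenly over the other points. If $n\le(d_{DS}-1)/(32\eps)$, each light point is unseen with probability at least $\frac12$, and is then mislabelled with probability at least $\frac12$. As above, the error exceeds $\eps$ with probability at least $\frac15$.

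(ii) \citet[Section~5]{BCDMY22} construct a pseudo-cube of any given dimension whose Natarajan dimension is one. Take one of dimension $d_{DS}$, and take $\cH^{pre}_{d_N}$, on disjoint domains. Extend each concept to the other domain by a new label $\star$, and let $\cH$ be the union. Concepts from different parts disagree at every point, so they are never neighbors in a pseudo-cube of dimension two or more. Hence $\cH$ has dimensions $d_N$ and $d_{DS}$.

Apply Proposition~\ref{prop:prefix} with $l_j=\lfloor\log(W_j/(2^{J-2}\eps))\rfloor$. We have $\ell_j\le l_j+J-j$ for $j<J$, and $\ell_J\le\ell_{J-1}$. Since $l_{J-1}\ge1$, it follows that $\sum_{j\le J}2^j\ell_j=O(\sum_{j<J}2^jl_j)$. This gives the middle term of \eqref{eq:M}, and (i) gives the other two.
\end{proof}

Theorem~\ref{thm:A} is the combination of Theorem~\ref{thm:ub} and Theorem~\ref{thm:lb}(ii).

\end{document}
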